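\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\SN}{\mathbb S_N}
\newcommand{\CN}{\mathscr C_N}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\mmse}{\mathsf{mmse}}

\begin{document}

\title[Recovering the center of the band]{Dynamics for spherical spin glasses:\\ Recovering the center of the band}
\author{Claude}
\date{Autonomous unpublished manuscript}

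\begin{abstract}
Dembo and Subag start Langevin dynamics at a random point having overlap $q_o$ with a critical point $\sigma$ of a spherical spin glass. We ask how well $\sigma$ can be found from such a point. For the pure $p$-spin model, $p\ge3$, and $\sigma$ a typical critical point of given energy in the Kac--Rice sense, we compute the best overlap with $\sigma$ that can be reached with a number of gradient queries not growing with the dimension. It is arbitrarily close to one once $q_o$ exceeds an explicit threshold $q_c<1$, even for saddles of extensive index, and it bounds the limiting Langevin overlap at all times and temperatures. When the starting point is $\sigma$ perturbed by Gaussian noise and the energy is above that of the ground state, such algorithms are Bayes optimal at all noise levels if and only if the depth of $\sigma$ is at most an explicit value, lying strictly between zero and the threshold depth.
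\end{abstract}

\maketitle

\section{Introduction}

The low temperature dynamics of a mean-field spin glass is commonly described through the exponentially many critical points of its energy. This paper concerns how far from a given critical point one may start and still be able to find it. Fix $p\ge3$, put $d=p-1$, and let $H_J:\R^N\to\R$ be the pure $p$-spin Hamiltonian, that is, the centered Gaussian homogeneous polynomial with couplings $J$ and covariance
\[
\E H_J(x)H_J(y)=N\nu\big(\langle x,y\rangle/N\big),\qquad \nu(r)=r^p .
\]
Let $\SN$ be the sphere of radius $\sqrt N$. The mean number of critical points of $H_J$ on $\SN$ with energy near $-NE$ grows at the exponential rate
\begin{equation}\label{eq:Sigma}
\Sigma(E)=\frac12+\frac12\log d-\frac{E^2}{2}+\Omega\Big(\frac{2E}{E_\infty}\Big),\qquad
\Omega(x)=\int_{-2}^2\log|x-\lambda|\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda ,
\end{equation}
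where $E_\infty=2\sqrt{d/p}$ is the threshold depth \cite{ABC}. These points are typically saddles of extensive index when $0\le E<E_\infty$, and local minima when $E_\infty<E<E_0$. Here $E_0$, the positive zero of $\Sigma$, is the depth of the ground state.

Dembo and Subag \cite{DS} condition on the event
\[
\mathsf{CP}(E,\sigma)=\{H_J(\sigma)=-NE,\ \nabla_{\rm sp}H_J(\sigma)=0\}
\]
that $\sigma\in\SN$ is such a critical point. They draw $x_0$ uniformly from the band $\{x\in\SN:\langle x,\sigma\rangle=Nq_o\}$ and run the diffusion
\begin{equation}\label{eq:langevin}
dx_t=-f_L'(|x_t|^2/N)\,x_t\,dt-\beta\nabla H_J(x_t)\,dt+dB_t ,
\end{equation}
in which a polynomial $f_L$ confines $x_t$ to $\SN$ as $L\to\infty$. By \cite[Theorem 1.1]{DS}, as $N\to\infty$ the overlaps $\langle x_s,\sigma\rangle/N$ and $|x_s|^2/N$ converge in probability to non-random limits $q^{(L)}(s)$ and $K^{(L)}(s)$. By \cite[Proposition 1.6]{DS}, as $L\to\infty$ these converge to a function $q(s)$ and to $1$. The function $q$ is part of the solution of a closed system, which also involves a correlation $C$, a response $R$ and a multiplier $\mu$, and which contains the equation
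\begin{equation}\label{eq:q}
q'(s)=-\mu(s)q(s)+\beta^2\int_0^sR(s,t)\Big[q(t)\nu''(C(s,t))-\frac{\nu'(q(t))\nu''(q(s))}{\nu'(1)}\Big]dt+\beta E\nu'(q(s)).
\end{equation}
Gibbs distributed starting points are treated in \cite{DS2}. The set of $q_o$ from which the dynamics returns to $\sigma$ has been studied by non-rigorous methods \cite{BF,CI}, and no explicit description of it is anticipated in \cite[Section 2]{DS}.

We keep this initial condition but let the dynamics be arbitrary: \emph{given $x_0$ and access to $\nabla H_J$, how well can one locate $\sigma$?} This question has an explicit answer. We consider two laws of $x_0$, for $q_o\in(0,1)$:
\begin{itemize}
\item[(B)] $x_0$ is uniform on the band, as above;
\item[(G)] $x_0=q_o\sigma+\sqrt{1-q_o^2}\,\zeta$, with $\zeta$ a standard Gaussian vector.
\end{itemize}
In both, $x_0$ is independent of $J$ given $\sigma$, and we call
\[
\gamma=\frac{q_o^2}{1-q_o^2}
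\]
the signal-to-noise ratio. An \emph{$n$-query algorithm} receives $x_0$ and an independent random seed. It selects points $z_1,\dots,z_n\in\R^N$ one at a time, is told $\nabla H_J(z_i)$ after selecting $z_i$, and finally outputs $\hat\sigma\in\SN$. Its selections are arbitrary measurable functions of what it has seen, and may depend on $N,p,E$ and $q_o$.

For $u\in[0,1)$, and by continuity at $u=1$, define
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\kappa(u)=\frac{d\,u^{d-1}(1-u)}{1-u^d},\qquad \Gamma_0(u)=\frac{u}{1-u}-\frac{d\,u^{2d-1}}{1-u^d},\\
\Gamma_E(u)=\Gamma_0(u)\Big[1-\frac{E^2}{E_\infty^2}\,\frac{4\kappa(u)}{(1+\kappa(u))^2}\Big].
\end{gathered}
\end{equation}
Let $Q_E(\gamma)$ be the smallest solution $u\in[0,1]$ of $\Gamma_E(u)=\gamma$, with $Q_E(\gamma)=1$ if there is none. Write $\mathbf P_E$ for the law under which $\sigma$ is uniform on $\SN$, the couplings are conditioned on $\mathsf{CP}(E,\sigma)$, and $x_0$ follows (B) or (G).

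\begin{theo}\label{thm:cond}
Fix $p\ge3$, $E\ge0$, $q_o\in(0,1)$ and $\epsilon>0$. The following hold under either \emph{(B)} or \emph{(G)}.

\emph{(a)} For every $n$ there are $c,\delta>0$ such that, for all large $N$, all $|E'-E|\le\delta$ and every $n$-query algorithm,
\[
\mathbf P_{E'}\Big(\tfrac1N|\langle\hat\sigma,\sigma\rangle|>\sqrt{Q_E(\gamma)}+\epsilon\Big)\le e^{-cN}.
\]

\emph{(b)} There are $n$, constants $c,\delta>0$ and an $n$-query algorithm such that, for all large $N$ and all $|E'-E|\le\delta$,
\[
\mathbf P_{E'}\Big(\tfrac1N\langle\hat\sigma,\sigma\rangle<\sqrt{Q_E(\gamma)}-\epsilon\Big)\le e^{-cN}.
\]
\end{theo}

Thus a bounded number of queries recovers $\sigma$ to any prescribed accuracy when $q_o>q_c(E)$, and fails to do so when $q_o<q_c(E)$, where
\[
\frac{q_c(E)^2}{1-q_c(E)^2}=\gamma_c(E):=\max_{[0,1]}\Gamma_E .
\]
Lemma \ref{lem:Gamma} shows that $0<\gamma_c(E)\le\frac32(p-2)$. It also provides an explicit $E_c\in(0,E_\infty)$ such that $\Gamma_E$ is non-decreasing exactly when $E\le E_c$. In that range,
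\[
\gamma_c(E)=\frac{3(p-2)}2\Big(1-\frac{E^2}{E_\infty^2}\Big).
\]
For example, when $p=3$,
\[
\Gamma_E(u)=\frac{u(1+2u)}{1+u}-3E^2\,\frac{u^2(1+2u)}{(1+3u)^2},\qquad q_c(0)=\sqrt{3/5},
\]
and numerically $E_c\approx1.57$, $E_\infty\approx1.63$ and $q_c(E_\infty)\approx0.236$.

\begin{remark}
The conditioning gives $H_J$ the mean $-NE(\langle x,\sigma\rangle/N)^p$, which is the spike of tensor PCA \cite{MR,BGJ} and produces the last term of \eqref{eq:q}. It also changes the covariance, which produces the second term in the square brackets. The algorithm in part (b) exploits both effects. Besides an estimate $m$ of $\sigma$ it maintains a second vector $\hat m$, and in each round it uses $\nabla H_J(m)$ and $\nabla^2H_J(m)\hat m$. At $E=0$ there is no spike at all, and $\sigma$ is recovered from the change of covariance alone.
\end{remark}

Since \eqref{eq:langevin} can be discretized, Theorem \ref{thm:cond} constrains the limiting equations of \cite{DS}.

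\begin{cor}\label{cor:langevin}
For all $p\ge3$, $E\ge0$, $q_o\in(0,1)$ and $\beta>0$, the limiting Langevin overlap satisfies $q(s)^2\le Q_E(\gamma)$ for every $s\ge0$. In particular, $q(s)\to\alpha$ is possible only if $\gamma\ge\max_{[0,\alpha^2]}\Gamma_E$.
\end{cor}

We next pass to the actual critical points of $H_J$. Let $I_N$ be non-empty open intervals whose endpoints tend to $E$, and let
\[
\CN=\{\sigma\in\SN:\ \nabla_{\rm sp}H_J(\sigma)=0,\ H_J(\sigma)\in-NI_N\}.
\]
The \emph{Kac--Rice law} of $(\sigma,J)$, which is the average used in \cite[Theorem 1.5]{DS}, is
\[
\P_N(\mathcal A)=\frac{\E\,\#\{\sigma\in\CN:(\sigma,J)\in\mathcal A\}}{\E\,\#\CN}.
\]
Under $\P_N$, the point $\sigma$ is uniform on $\CN$ given $J$. We extend $\P_N$ to $x_0$ by (B) or (G).

\begin{theo}\label{thm:uncond}
Both parts of Theorem \ref{thm:cond} hold with $\P_N$ in place of $\mathbf P_{E'}$. Suppose in addition that
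\begin{equation}\label{eq:conc}
\P\big(\#\CN\ge e^{-aN}\,\E\#\CN\big)\to1\qquad\text{for every }a>0 .
\end{equation}
Then, with probability tending to one over the unconditioned couplings, both parts hold for $\sigma$ drawn uniformly from $\CN$. In part \emph{(a)} the algorithm is fixed before $J$ is drawn.
\end{theo}

Condition \eqref{eq:conc} is known for $I_N=(E,E+\delta_N)$ with $\delta_N\to0$ slowly enough, in two cases: when $E_\infty<E<E_0$, by \cite{Sub}, and when $0<E<E_0$ and $p\ge32$, by \cite{SZ}.

Our last result compares these algorithms with an observer who sees all of $J$ and has unlimited computing power. Under (B) such an observer has nothing to estimate, because almost surely $\sigma$ is the only critical point whose overlap with $x_0$ is exactly $q_o$. We therefore use (G), and set
\[
\mmse_N(\gamma)=\frac1N\E_N\big|\sigma-\E_N[\sigma\,|\,J,x_0]\big|^2 .
\]
By Theorem \ref{thm:uncond}, the best mean squared error for a bounded number of queries is $1-Q_E(\gamma)$.

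\begin{theo}\label{thm:bayes}
Let $p\ge3$, $0\le E<E_0$ and $|I_N|=e^{-o(N)}$, and work under $\P_N$ and \emph{(G)}.

\emph{(a)} We have
\begin{equation}\label{eq:gap}
\lim_{N\to\infty}\int_0^\infty\big|1-Q_E(\gamma)-\mmse_N(\gamma)\big|\,d\gamma=\int_0^1\max_{[0,u]}\Gamma_E\;du-2\Sigma(E).
\end{equation}
The right side is zero if $E\le E_c$ and positive if $E>E_c$. If $E\le E_c$, then $\mmse_N(\gamma)\to1-Q_E(\gamma)$ for every $\gamma>0$.

\emph{(b)} For every $q_o\in(0,1)$ there is $\delta>0$ such that, if $E>E_0-\delta$, then with probability tending to one the point of $\CN$ nearest to $x_0$ is $\sigma$.
\end{theo}

So for saddles of depth at most $E_c$, the value $q_c(E)$ is also the information-theoretic threshold, and nothing is lost by restricting to a bounded number of queries. For deeper critical points, including the local minima of \cite[Theorem 1.5]{DS}, something is lost. Near the ground state the contrast is extreme: the overlap needed for exact recovery tends to zero, whereas $q_c(E)\ge q_c(E_0)>0$.

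\begin{remark}
We treat only pure models, and only a number of queries that is fixed as $N\to\infty$, which matches the time scale of \cite{DS}. We do not claim that Langevin dynamics attains the bound of Corollary \ref{cor:langevin}. For $E>E_c$ we determine the integrated gap \eqref{eq:gap}, but not the limit of $\mmse_N$ at each $\gamma$.
\end{remark}

To our knowledge this recovery problem has not been considered before. The arrangement of critical points around a given one has been analyzed with the replica method in \cite{RBC,KD}. In particular, \cite{KD} predicts that a saddle of extensive index has exponentially many neighbors at any small macroscopic distance, so it is not evident that $q_c(E)<1$. Our methods have several antecedents. Sequential Gaussian conditioning for iterations of this kind goes back to Bolthausen \cite{Bol}. The optimality of message passing among first order methods was proved for low-rank matrix and regression models in \cite{CMW,MW}, and query lower bounds for spiked matrices are in \cite{SER}. Certifying Bayes optimality by comparing the area under an error curve with an entropy is an idea from coding theory \cite{MMU}, applied to spiked matrices in \cite{DM}. The new ingredient here is the $2\times2$ matrix recursion which accounts for the changed covariance, together with its solution \eqref{eq:Gamma}.

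Section \ref{sec:Gamma} analyzes $\Gamma_E$ and this recursion. Section \ref{sec:cond} proves Theorem \ref{thm:cond} and Corollary \ref{cor:langevin} from Propositions \ref{prop:limit} and \ref{prop:approx}, whose proofs occupy Subsections \ref{sec:limit} and \ref{sec:approx}. Theorem \ref{thm:uncond} is proved in Section \ref{sec:KR}, and Theorem \ref{thm:bayes} in Section \ref{sec:bayes}.

\section{The threshold function and a matrix recursion}\label{sec:Gamma}

\begin{lem}\label{lem:Gamma}
\emph{(a)} The function $\Gamma_E$ is smooth on $[0,1]$ and non-increasing in $E\ge0$, with
\[
\Gamma_E(0)=0,\qquad\Gamma_E'(0)=1,\qquad\Gamma_E(1)=\tfrac32(p-2)\big(1-E^2/E_\infty^2\big).
\]
Moreover, $\Gamma_0'\ge1$ on $[0,1]$.

\emph{(b)} Write $\Gamma_E=\Gamma_0-E^2\Theta$ and define $E_c>0$ by $E_c^{-2}=\max_{[0,1]}\Theta'/\Gamma_0'$. Then $E_c<E_\infty$, and $\Gamma_E$ is non-decreasing if and only if $E\le E_c$.

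\emph{(c)} We have
\[
\int_0^1\Gamma_E(u)\,du=\log d-\frac{p-2}{2d}E^2 .
\]
This equals $2\Sigma(E)$ for $0\le E\le E_\infty$, and exceeds $2\Sigma(E)$ for $E>E_\infty$.
\end{lem}

\begin{proof}
With $[d]=1+u+\dots+u^{d-1}$ we have
\[
\kappa(u)=\frac{d\,u^{d-1}}{[d]},\qquad \Gamma_0(u)=\sum_{j=1}^{d-1}\Big(u^j+\frac{j\,u^{d-1+j}}{[d]}\Big).
\]
Each ratio $u^i/[d]$ with $i\ge d-1$ is non-decreasing, and (a) follows. Since $\Theta(0)=0<\Theta(1)$, the maximum in (b) is positive and finite, and $\Gamma_E'\ge0$ exactly when $E\le E_c$. The function $\Gamma_{E_\infty}$ vanishes at both endpoints and has slope one at zero, so $E_c<E_\infty$.

For (c), put $\Pi(u)=1-u^d+d\,u^{d-1}(1-u)$. Direct differentiation gives
\[
\Gamma_0=\Big(\log\frac{1-u^d}{1-u}-u+u^d\Big)',\qquad
\Theta=\frac{p\,u^d\,[1-u^d-d\,u^{2d-2}(1-u)]}{\Pi(u)^2}=\Big(\frac{u^{d+1}-u^{2d}}{\Pi(u)}\Big)' .
\]
Both antiderivatives vanish at $0$, and they tend to $\log d$ and $(d-1)/(2d)$ at $1$. The comparison with $\Sigma$ holds because $\Omega(x)=x^2/4-1/2$ for $|x|\le2$, while $\Omega(x)<x^2/4-1/2$ for $|x|>2$.
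\end{proof}

For a Euclidean space $\U$, let $\Sym^j\U$ be the space of symmetric $j$-tensors with the Frobenius norm $|\cdot|$. We write $v_1\cdots v_j$ for the orthogonal projection of $v_1\otimes\dots\otimes v_j$ onto $\Sym^j\U$. Put $e=\sqrt p\,E$.

Given $m,\hat m\in\U$ with $|m|<1$, define two elements of $\Sym^d\U$ by
\begin{equation}\label{eq:AS}
A=m^d,\qquad S=e\,m^d-d\,m^{d-1}\hat m .
\end{equation}
For $(c,\phi)\in\R\oplus\Sym^d\U$, let
\begin{equation}\label{eq:forms}
\ell_1=\sqrt\gamma\,c+\langle S,\phi\rangle,\qquad\ell_2=\langle A,\phi\rangle,\qquad
\mathcal Q=c^2+|\phi|^2-\ell_2^2+\ell_1^2 .
\end{equation}
The quadratic form $\mathcal Q$ is positive definite, since $|A|<1$. Let $K'$ be the Gram matrix of the linear forms $\ell_1,\ell_2$ for the inner product dual to $\mathcal Q$. Equivalently,
\begin{equation}\label{eq:var}
\lambda^{\top}K'\lambda=\sup_{c,\phi}\{2\lambda_1\ell_1+2\lambda_2\ell_2-\mathcal Q\},\qquad\lambda\in\R^2 .
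\end{equation}
The computation below shows that $K'$ depends only on the Gram matrix $K$ of $(m,\hat m)$. We write $K'=F(K)$. The map $F$ sends the set $\mathcal D=\{K\succeq0:K_{11}<1\}$ of $2\times2$ matrices into itself.

\begin{prop}\label{prop:rec}
Let $K_t=F^{t+1}(0)$ and $u_t=(K_t)_{11}$. Then $u_t\uparrow Q_E(\gamma)$ as $t\to\infty$.
\end{prop}

\begin{proof}
If $m=0$, then $A=S=0$ and $K'=\operatorname{diag}(q_o^2,0)$. Otherwise, parametrize $K$ by
\[
u=K_{11},\qquad\theta=e-d\,K_{12}/u,\qquad\Delta=K_{22}-K_{12}^2/u ,
\]
and put $\tau=u^d/(1-u^d)$. Splitting $\hat m$ into its components along and orthogonal to $m$ gives $S=\theta A+S^\perp$, where $S^\perp\perp A$ and $|S^\perp|^2=d\,u^{d-1}\Delta$. Hence, for the inner product dual to $c^2+|\phi|^2-\ell_2^2$, the Gram matrix of $(\ell_1,\ell_2)$ is
\[
\begin{pmatrix}\Lambda&\theta\tau\\ \theta\tau&\tau\end{pmatrix},\qquad \Lambda=\gamma+\theta^2\tau+d\,u^{d-1}\Delta .
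\]
Adding the rank one term $\ell_1^2$, the Sherman--Morrison formula yields
\[
F(K)=\frac1{1+\Lambda}\begin{pmatrix}\Lambda&\theta\tau\\ \theta\tau&\tau(1+\Lambda)-\theta^2\tau^2\end{pmatrix}.
\]
In terms of our parameters,
\begin{equation}\label{eq:rec}
\frac{u'}{1-u'}=\Lambda,\qquad\theta'=e-\frac{d\,\theta\tau}{\Lambda},\qquad\Delta'=\tau-\frac{\theta^2\tau^2}{\Lambda}.
\end{equation}

We first find the fixed points. At a fixed point $\Lambda=u/(1-u)$, so $d\tau/\Lambda=\kappa(u)$. The last two equations of \eqref{eq:rec} then read
\[
\theta=\frac{e}{1+\kappa(u)},\qquad\Delta=\tau(1-w),\qquad\text{where}\quad w=\frac{\theta^2\tau}{\Lambda}=\frac{E^2}{E_\infty^2}\frac{4\kappa(u)}{(1+\kappa(u))^2}.
\]
The definition of $\Lambda$ becomes $\gamma=(\Lambda-d\,u^{d-1}\tau)(1-w)=\Gamma_E(u)$. Conversely, if $\Gamma_E(u)=\gamma$ with $u\in(0,1)$, then $w<1$ because $\Gamma_0(u)>0$. So $\Delta>0$, and these formulas define a fixed point in $\mathcal D$.

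Next, $F$ is monotone for the positive semidefinite order. Indeed, let $K\preceq\tilde K$ in $\mathcal D$. Realize $K$ by a pair $(m,\hat m)$ in $\U$, and $\tilde K-K$ by a pair in a space $\U'$ orthogonal to $\U$. The sum of the two pairs realizes $\tilde K$. Its tensors \eqref{eq:AS} project onto $A$ and $S$ in $\Sym^d\U$. Thus the supremum \eqref{eq:var} for $K$ is the one for $\tilde K$, restricted to a subspace.

Consequently $K_t$ is non-decreasing, and is dominated by every fixed point in $\mathcal D$. So $u_t$ increases to a limit $u_\infty\le Q_E(\gamma)$. If $u_\infty<1$, then $K_t$ is bounded, because $F(K)_{22}\le\tau$. It then converges to a fixed point, so $\Gamma_E(u_\infty)=\gamma$. In either case $u_\infty=Q_E(\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cond}}\label{sec:cond}

Write $H_J(\sqrt Nx)=-Np^{-1/2}\langle T,x^p\rangle$, where $T$ is a centered Gaussian vector in $\Sym^p\R^N$ with covariance $p/N$ times the identity. Define the linear map $Y:\Sym^d\R^N\to\R^N$ by $\langle Y(\phi),v\rangle=\langle T,\phi\otimes v\rangle$. Then
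\begin{equation}\label{eq:Y}
\nabla H_J(\sqrt Nx)=-\sqrt{pN}\,Y(x^d),\qquad \mathsf{CP}(E',\sigma)=\{Y(s^d)=\sqrt p\,E's\},\quad s=\sigma/\sqrt N .
\end{equation}

Fix an $n$-query algorithm and condition on its seed. Denote its output by $z_{n+1}$. We reveal to it more than it asks for, as follows. Start from $V_0=\R x_0$. For $t=0,\dots,n$, choose a unit vector $g_t\perp V_t$, as a measurable function of what has been revealed, such that
\[
z_{t+1}\in U_t:=V_t+\R g_t .
\]
Then reveal $Y$ on all of $\Sym^dU_t$, which in particular answers the query $z_{t+1}$, and put $V_{t+1}=U_t+Y(\Sym^dU_t)$. With $U_{-1}=\{0\}$ we have
\begin{equation}\label{eq:Ut}
U_t=\spn(x_0,g_0,\dots,g_t)+Y(\Sym^dU_{t-1}),\qquad\hat\sigma\in U_n .
\end{equation}

We compare this procedure with a deterministic model which does not depend on $N$. Let $\bs,\bz,\bg_0,\bg_1,\dots$ be orthonormal symbols. Define Euclidean spaces by the orthogonal sums
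\[
\W_{-1}=\R\bs,\qquad\W_0=\W_{-1}\oplus\R\bz\oplus\R\bg_0,\qquad\W_{t+1}=\W_t\oplus\xi(\mathcal K_t)\oplus\R\bg_{t+1},
\]
where $\mathcal K_t=\Sym^d\W_t\ominus\Sym^d\W_{t-1}$ and $\xi$ is an isometry of $\mathcal K_t$ onto a new copy of it. Put $\xi(\bs^d)=0$ and $\W=\bigcup_t\W_t$. Then $\xi:\Sym^d\W\to\W$ is linear, and $\xi^*\xi$ is the orthogonal projection with kernel $\R\bs^d$. Consider the symmetric $p$-linear form
\begin{equation}\label{eq:Tinf}
T_\infty[v_1,\dots,v_p]=e\prod_{i=1}^p\langle v_i,\bs\rangle+\sum_{j=1}^p\Big\langle\xi\Big(\prod_{i\ne j}v_i\Big),v_j\Big\rangle .
\end{equation}
The corresponding linear map $Y_\infty$ sends $\Sym^d\W_t$ into $\W_{t+1}$, and is determined by
\begin{equation}\label{eq:Yinf}
Y_\infty(v^d)=e\langle v,\bs\rangle^d\,\bs+\xi(v^d)+d\,(\xi^*v)[v^{d-1}].
\end{equation}
Here $\psi[v^{d-1}]$ is the vector obtained by contracting a $d$-tensor $\psi$ with $d-1$ copies of $v$. In analogy with \eqref{eq:Ut}, let
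\[
\bx=q_o\bs+\sqrt{1-q_o^2}\,\bz,\qquad\U_{-1}=\{0\},\qquad\U_t=\spn(\bx,\bg_0,\dots,\bg_t)+Y_\infty(\Sym^d\U_{t-1}).
\]
The spaces $\U_t\subset\W_t$ are increasing. The first of our two propositions describes them.

\begin{prop}\label{prop:limit}
For $t\ge0$ we have $\dim\U_t=t+2+\dim\Sym^d\U_{t-1}$, and the projection $m_t$ of $\bs$ onto $\U_t$ satisfies $|m_t|^2=u_t$. Moreover, there are $\hat m_t\in\U_t$ such that $m_0=q_o\bx$, $\hat m_0=0$ and, with $m_{-1}=\hat m_{-1}=0$,
\begin{equation}\label{eq:alg}
m_{t+1},\ \hat m_{t+1}\in\spn\big(\bx,\ m_{t-1},\ \hat m_{t-1},\ Y_\infty(m_t^d),\ Y_\infty(m_t^{d-1}\hat m_t)\big).
\end{equation}
\end{prop}

The second shows that the model is accurate. A linear isometry $\iota$ acts on tensors factor by factor.

\begin{prop}\label{prop:approx}
For every $n$ and $\eta>0$ there are $c,\delta>0$ such that the following holds for all large $N$, all $|E'-E|\le\delta$ and every $n$-query algorithm. With $\mathbf P_{E'}$-probability at least $1-e^{-cN}$, there is a linear isometry $\iota:\W_n\to\R^N$ such that $\iota\bs=s$ and
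\[
|x_0/\sqrt N-\iota\bx|\le\eta,\qquad|g_t-\iota\bg_t|\le\eta,\qquad U_t\subset\iota\W_t\qquad(0\le t\le n),
\]
and
\begin{equation}\label{eq:approx}
|Y(\iota\phi)-\iota Y_\infty(\phi)|\le\eta|\phi|\qquad\text{for all }\phi\in\Sym^d\W_{n-1}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Work on the event of Proposition \ref{prop:approx}, with $\eta$ small. Below, $C$ does not depend on $\eta$, on $N$ or on the algorithm.

Each $\mathbf v\in\U_t$ is given by a finite expression in $\bx,\bg_0,\dots,\bg_t$, built from linear combinations and at most $t$ nested applications of $(v_1,\dots,v_d)\mapsto Y_\infty(v_1\cdots v_d)$. Fix such an expression, and evaluate it on $x_0/\sqrt N,g_0,\dots,g_t$ with $Y$ in place of $Y_\infty$. The result is a vector $v\in U_t$, and
\begin{equation}\label{eq:close}
|v-\iota\mathbf v|\le C\eta .
\end{equation}
This follows by induction on $t$: the arguments of $Y$ lie in $U_{t-1}\subset\iota\W_{t-1}$, where \eqref{eq:approx} applies, and $Y_\infty$ is a fixed linear map on a finite dimensional space.

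(a) By \eqref{eq:Ut} and the dimension formula of Proposition \ref{prop:limit}, induction gives $\dim U_n\le\dim\U_n$. By \eqref{eq:close}, the space $U_n$ contains vectors within $C\eta$ of an orthonormal basis of $\iota\,\U_n$. So the dimensions are equal, and the orthogonal projections onto the two spaces differ by at most $C\eta$ in norm. Since $\hat\sigma\in U_n$, Proposition \ref{prop:rec} yields
\[
\tfrac1N|\langle\hat\sigma,\sigma\rangle|\le|m_n|+C\eta=\sqrt{u_n}+C\eta\le\sqrt{Q_E(\gamma)}+C\eta .
\]

(b) By Proposition \ref{prop:rec}, choose $t$ with $\sqrt{u_t}>\sqrt{Q_E(\gamma)}-\epsilon/2$. Run the iteration \eqref{eq:alg} for $t$ rounds, with the coefficients computed in the deterministic model, but with $x_0/\sqrt N$ and $Y$ in place of $\bx$ and $Y_\infty$. Each round takes $p$ gradient queries, because $\lambda\mapsto Y((m+\lambda\hat m)^d)$ is a polynomial of degree $d$ whose two lowest coefficients are $Y(m^d)$ and $d\,Y(m^{d-1}\hat m)$. By \eqref{eq:close}, the final iterate is within $C\eta$ of $\iota m_t$. Rescaled to lie on $\SN$, its overlap with $\sigma$ is at least $\sqrt{u_t}-C\eta$.
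\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:langevin}]
Fix a time $s>0$ and $L$, and run \eqref{eq:langevin} under $\mathbf P_E$ and (B). By \cite[Proposition 3.8]{DS}, there is $M$ such that, with probability tending to one, $\sup_t|x_t|^2\le MN$ and $T$ has norm at most $M$ as a multilinear form. On this event, within the ball of radius $2\sqrt{MN}$, the drift is bounded by $C\sqrt N$ and is $C$-Lipschitz, with $C$ independent of $N$.

Let $\tilde x$ be the Euler scheme with $n$ steps of size $h=s/n$, driven by the same Brownian path. With probability tending to one, $B$ moves by at most $2\sqrt{hN}$ within each step. For $n$ large, the discrete Gronwall inequality then keeps $\tilde x$ in the ball and gives $|\tilde x_s-x_s|\le C'\sqrt{hN}$, with $C'$ independent of $n$ and $N$.

The scheme, followed by rescaling to $\SN$, is an $n$-query algorithm whose seed is $B$. Theorem \ref{thm:cond}(a) therefore gives
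\[
|q^{(L)}(s)|\le\sqrt{Q_E(\gamma)K^{(L)}(s)}+2C'\sqrt h .
\]
Let $n\to\infty$ and then $L\to\infty$. For the last assertion, note that $\Gamma_E\le\gamma$ on $[0,Q_E(\gamma)]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}\label{sec:limit}

We construct inductively a linear map $Z$ on the spaces $\Sym^d\U_t$ and a linear form $\mathsf L$ on the spaces $\U_t$. Suppose that $\bs\notin\U_{t-1}$, that $Z$ is defined on $\Sym^d\U_{t-1}$ with $Z(\psi)-\xi(\psi)\in\R\bs$, and that every $v\in\U_t$ can be written as
\begin{equation}\label{eq:rep}
v=c\,(\bz+\sqrt\gamma\,\bs)+Z(\psi)+\bg,\qquad c\in\R,\quad\psi\in\Sym^d\U_{t-1},\quad\bg\in\spn(\bg_0,\dots,\bg_t),
\end{equation}
all such vectors belonging to $\U_t$. This holds for $t=0$, since $\bz+\sqrt\gamma\,\bs$ is a multiple of $\bx$.

As $\bs\notin\U_{t-1}$, the map $\xi$ is injective on $\Sym^d\U_{t-1}$. The vectors $\bs,\bz,\bg_j$ and the range of $\xi$ are mutually orthogonal. So the right side of \eqref{eq:rep} lies in $\R\bs$ only if $c$, $\psi$ and $\bg$ all vanish. It follows that $\bs\notin\U_t$, that the representation \eqref{eq:rep} is unique, and that the dimension formula holds.

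Define $\mathsf L(v)=\langle\psi,\bs^d\rangle$ on $\U_t$, which extends its definition on $\U_{t-1}$. Let $\hat m_t\in\U_t$ represent $\mathsf L$, and let $A_t,S_t$ be given by \eqref{eq:AS} for the pair $(m_t,\hat m_t)$. For $\phi\in\Sym^d\U_t$ put
\[
Z(\phi)=\xi(\phi)+\langle S_t,\phi\rangle\,\bs .
\]
This extends the previous definition of $Z$, because
\[
\langle S_t,v^d\rangle=e\langle v,\bs\rangle^d-d\,\mathsf L(v)\langle v,\bs\rangle^{d-1},\qquad v\in\U_t .
\]
For $v$ as in \eqref{eq:rep} we have $\xi^*v=\psi-\mathsf L(v)\,\bs^d$. Substituting this in \eqref{eq:Yinf} gives the key identity
\begin{equation}\label{eq:key}
Y_\infty(v^d)=Z(v^d)+d\,\psi[v^{d-1}] .
\end{equation}
The last term lies in $\U_{t-1}$, and the tensors $v^d$ span $\Sym^d\U_t$. Hence \eqref{eq:rep} holds at $t+1$, which completes the construction.

Now take $v=c(\bz+\sqrt\gamma\,\bs)+Z(\phi)+\bg\in\U_{t+1}$. For $\phi\in\Sym^d\U_t$ we have $\langle\phi,\bs^d\rangle=\langle\phi,A_t\rangle$ and $|\xi(\phi)|^2=|\phi|^2-\langle\phi,A_t\rangle^2$. In the notation \eqref{eq:forms} for the pair $(m_t,\hat m_t)$, this gives
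\[
\langle v,\bs\rangle=\ell_1(c,\phi),\qquad\mathsf L(v)=\ell_2(c,\phi),\qquad|v|^2=\mathcal Q(c,\phi)+|\bg|^2 .
\]
So the Gram matrix of $(m_{t+1},\hat m_{t+1})$ is the image under $F$ of the Gram matrix of $(m_t,\hat m_t)$. Since $m_0=q_o\bx$ and $\hat m_0=0$ have Gram matrix $F(0)$, we get $|m_t|^2=u_t$.

Finally, the operator defining $\mathcal Q$ differs from the identity by an operator with range in the span of $(\sqrt\gamma,S_t)$ and $(0,A_t)$. Hence $m_{t+1}$ and $\hat m_{t+1}$ have $\bg=0$ and $\phi\in\spn(A_t,S_t)$. The same fact one step earlier shows that every $v\in\spn(m_t,\hat m_t)$ has $\psi\in\Sym^d\spn(m_{t-1},\hat m_{t-1})$. By \eqref{eq:key}, the map $Y_\infty-Z$ therefore sends $A_t$ and $S_t$ into $\spn(m_{t-1},\hat m_{t-1})$. This proves \eqref{eq:alg}. \qed

\subsection{Proof of Proposition \ref{prop:approx}}\label{sec:approx}

Call a random quantity \emph{negligible} if, for each $\eta>0$, its norm exceeds $\eta$ with probability exponentially small in $N$, uniformly in the algorithm and in $E'$ near $E$. We follow an observer who also knows $\sigma$, and who explores the spaces
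\[
W_{-1}=\R s,\qquad W_0'=\spn(s,x_0),\qquad W_t=W_t'+\R g_t,\qquad W'_{t+1}=W_t+Y(\Sym^dW_t).
\]
Their dimensions are bounded in terms of $n$ and $p$. By induction $U_t\subset W_t$. Also $Y(\Sym^dW_{t-1})\subset W_t$ for all $t\ge0$, the case $t=0$ being \eqref{eq:Y}.

\smallskip\noindent\emph{Step 1: the projection of $g_t$ onto $W_t'$ is negligible.}
Let $\mathcal F_t$ be generated by $x_0$ and the restriction of $Y$ to $\Sym^dU_{t-1}$. It determines $V_t$ and $g_t$. We claim that, given $\mathcal F_t$, the law of $(\sigma,T)$ is invariant under the group $O(V_t^\perp)$ of orthogonal maps fixing $V_t$ pointwise.

We use the following fact. Suppose that a compact group preserves a probability measure, and that $\mathcal R$ is an equivariant map into a Euclidean space. Averaging a regular conditional distribution over the group produces an equivariant version of it. So the conditional law given $\mathcal R=y$ is invariant under the stabilizer of $y$.

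For $t=0$, apply this to the $O(N)$-invariant law of $(\sigma,T,x_0)$, with $\mathcal R=x_0$. To pass from $t$ to $t+1$, apply it to the conditional law given $\mathcal F_t$, with the group $O(U_t^\perp)$ and with $\mathcal R$ the restriction of $Y$ to $\Sym^dU_t$. The stabilizer then contains $O(V_{t+1}^\perp)$, which proves the claim.

The vectors $x_0,g_0,\dots,g_{t-1}$ lie in $V_t$, so $W_t'$ is an $O(V_t^\perp)$-equivariant function of $(\sigma,T)$. Hence the length of the projection of $g_t$ onto $W_t'$ has the same law as it would have for an independent uniform unit vector in $V_t^\perp$. Both $V_t$ and $W_t'$ have bounded dimension, so this length is negligible. Also $g_t\notin W_t'$ almost surely.

\smallskip\noindent\emph{Step 2: construction of $\iota$.}
Let $\mathcal G_t$ be generated by $\sigma$, $x_0$ and the restriction of $Y$ to $\Sym^dW_{t-1}$. It contains $\mathcal F_t$ and determines $W_t$. Knowing $Y$ on $\Sym^dW_{t-1}$ amounts to knowing the component of $T$ along the monomials $v_1\cdots v_p$ with at most one factor in $W_{t-1}^\perp$ and the others in $W_{t-1}$. For $t=0$, this is precisely the component fixed by $\mathsf{CP}(E',\sigma)$. At each later step the component revealed is selected using only what is already known. By induction, given $\mathcal G_t$, the component of $T$ along the monomials with at least two factors in $W_{t-1}^\perp$ still has its unconditioned Gaussian law.

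Put $\iota\bs=s$, and let $\iota\bz$ be the normalized projection of $x_0$ orthogonally to $s$. Under both (B) and (G), the difference $x_0/\sqrt N-\iota\bx$ is negligible. At each stage, let $\iota\bg_t$ be the normalized projection of $g_t$ orthogonally to $W_t'$. By Step 1, $g_t-\iota\bg_t$ is negligible.

Suppose that $\iota$ has been defined as a $\mathcal G_t$-measurable isometry of $\W_t$ onto $W_t$, mapping $\W_{t-1}$ onto $W_{t-1}$. Let $(\phi_i)$ be a fixed orthonormal basis of $\mathcal K_t$, and let $y_i$ be the projection of $Y(\iota\phi_i)$ onto $W_t^\perp$. For a unit vector $v\perp W_t$, the symmetrization of $\iota\phi_i\otimes v$ has squared norm $1/p$. These tensors are orthogonal for distinct $i$ or orthogonal $v$, and they involve only monomials with at least two factors in $W_{t-1}^\perp$. Therefore, given $\mathcal G_t$, the $y_i$ are independent centered Gaussian vectors in $W_t^\perp$ with covariance $1/N$ times the identity.

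Define the vectors $\iota\xi(\phi_i)$ by applying the Gram--Schmidt procedure to $(y_i)$. Then
\begin{equation}\label{eq:fresh}
y_i-\iota\xi(\phi_i)\quad\text{is negligible.}
\end{equation}
The $y_i$ together with $W_t$ span $W'_{t+1}$. Adding $\iota\bg_{t+1}$ extends $\iota$ to an isometry of $\W_{t+1}$ onto $W_{t+1}$.

\smallskip\noindent\emph{Step 3: comparison of $T$ and $T_\infty$.}
Say that $\bs$ has level $-1$, and that vectors of $\W_t\ominus\W_{t-1}$ have level $t$. Fix an orthonormal basis of $\W_n$ in which each vector has a level. Since $Y(\Sym^dW_{n-1})\subset W_n$, to prove \eqref{eq:approx} it suffices to compare
\[
\langle T,\iota v_1\cdots\iota v_p\rangle\qquad\text{with}\qquad T_\infty[v_1,\dots,v_p]
\]
for basis vectors of which at most one has level $n$. By symmetry, assume that $v_p$ has the highest level $j$. Let $t\le j$ be the highest level among $v_1,\dots,v_d$, so that $t\le n-1$. There are three cases.

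If $t=-1$, the two quantities are $\sqrt p\,E'\langle v_p,\bs\rangle$ and $e\langle v_p,\bs\rangle$. They differ by at most $\sqrt p\,\delta$.

If $j=t\ge0$, at least two factors are orthogonal to $W_{t-1}$. Given $\mathcal G_t$, the first quantity is a centered Gaussian of variance at most $p/N$, so it is negligible. The second is zero, because $\xi$ maps every product in \eqref{eq:Tinf} to level $t+1$.

If $j>t\ge0$, then $\phi=v_1\cdots v_d\in\mathcal K_t$ and $\iota v_p\perp W_t$. By \eqref{eq:fresh}, the first quantity differs negligibly from $\langle\xi(\phi),v_p\rangle$. This number equals the second quantity, since $\xi$ maps every product containing $v_p$ to level $j+1$.

The number of comparisons is bounded, so \eqref{eq:approx} follows for $\delta$ small. \qed

\section{From the conditional model to critical points}\label{sec:KR}

Given $\mathsf{CP}(E',\sigma)$, the spherical Hessian $\nabla^2_{\rm sp}H_J(\sigma)$ is distributed as a constant multiple of $\mathbf M+x$. Here $\mathbf M$ is an $(N-1)$-dimensional GOE matrix with limiting spectrum $[-2,2]$, and $x=(2E'/E_\infty)\sqrt{N/(N-1)}$; see \cite{ABC}. The Kac--Rice formula \cite[Theorem 6.4]{AW} gives
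\begin{equation}\label{eq:KR}
\E\,\#\{\sigma\in\CN:(\sigma,J)\in\mathcal A\}=\int_{I_N}a_N(E')\,\mathbf E_{E'}\big[\,|\det(\mathbf M+x)|\,\mathbf 1_{\mathcal A}\big]\,dE',
\end{equation}
where $N^{-1}\log a_N(E')\to\frac12+\frac12\log d-E'^2/2$ locally uniformly. The formula is usually stated for continuous weights. It extends to Borel sets $\mathcal A$ because both sides are finite measures in $(\sigma,J)$.

\begin{lem}\label{lem:det}
For $j=1,2$, locally uniformly in $x\in\R$,
\[
N^{-1}\log\E|\det(\mathbf M+x)|^j\to j\,\Omega(x).
\]
\end{lem}

\begin{proof}
For $\eta>0$ let $\varphi(\lambda)=\log\max(|\lambda|,\eta)$. The variable $\operatorname{tr}\varphi(\mathbf M+x)$ is a $\sqrt2/\eta$-Lipschitz function of independent standard Gaussians. Hence
\[
\E|\det(\mathbf M+x)|^j\le\exp\big(j\,\E\operatorname{tr}\varphi(\mathbf M+x)+j^2/\eta^2\big).
\]
The mean spectral density of $\mathbf M$ is bounded uniformly in $N$, by the Wegner estimate \cite{APSSS}. So Jensen's inequality gives
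\[
\E|\det(\mathbf M+x)|^j\ge\exp\big(j\,\E\log|\det(\mathbf M+x)|\big)\ge\exp\big(j\,\E\operatorname{tr}\varphi(\mathbf M+x)-C\eta N\big).
\]
Apply the semicircle law and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uncond}]
By \eqref{eq:KR}, the Cauchy--Schwarz inequality and Lemma \ref{lem:det}, every event $\mathcal A$ involving $\sigma$, $J$, $x_0$ and the seed satisfies
\[
\P_N(\mathcal A)\le e^{o(N)}\sup_{E'\in I_N}\mathbf P_{E'}(\mathcal A)^{1/2}.
\]
So the exceptional events of Theorem \ref{thm:cond} have $\P_N$-probability at most $e^{-cN}$, for a smaller $c>0$.

Let $\pi(\sigma,J)$ be the probability of such an event given $(\sigma,J)$. By Markov's inequality,
\[
\sum_{\sigma\in\CN}\pi(\sigma,J)\le e^{-cN/2}\,\E\#\CN
\]
with probability tending to one. Together with \eqref{eq:conc} at $a=c/4$, this bounds the average of $\pi$ over $\CN$ by $e^{-cN/4}$.
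\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{sec:bayes}

Since $|I_N|=e^{-o(N)}$, formula \eqref{eq:KR} and Lemma \ref{lem:det} give
\begin{equation}\label{eq:first}
\E\#\CN=e^{N\Sigma(E)+o(N)},\qquad\Sigma(E)>0 .
\end{equation}
We also need Subag's bound on pairs of critical points. For $|r|<1$ let
\[
D_E(r)=\frac12\log\frac{1-r^2}{1-r^{2d}}+E^2\,\frac{r^p-r^{2d}}{1-r^{2d}+d\,r^{d-1}(1-r^2)} .
\]
Let $\mathcal N_\rho$ be the number of ordered pairs of points of $\CN$ whose overlap lies in $(\rho,1)$.

\begin{prop}[{\cite[Theorem 5 and Lemma 7]{Sub}}]\label{prop:pairs}
For $p\ge3$, $0\le E<E_0$ and $-1\le\rho<1$,
\[
\limsup_{N\to\infty}\frac1N\log\E\,\mathcal N_\rho\le2\Sigma(E)+\sup_{\rho<r<1}D_E(r).
\]
Moreover, $D_E\le0$ on $(-1,1)$.
\end{prop}

In \cite{Sub} the bound is stated for a fixed energy window, as the supremum of a function $\Psi_p(r,u_1,u_2)$ with $\Psi_p(r,E,E)=2\Sigma(E)+D_E(r)$. The variable $r$ is coupled to $(u_1,u_2)$ only through a symmetric concave quadratic form, which does not decrease when both $u_i$ are replaced by their mean. Shrinking the window therefore gives the statement above. The inequality $D_E\le0$ is proved there for $E^2<\frac{2d}{p-2}\log d$, a range which contains $[0,E_0]$ by Lemma \ref{lem:Gamma}(c). The same lemma gives
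\begin{equation}\label{eq:D1}
D_E(1^-)=-\frac12\log d+\frac{p-2}{4d}E^2\le-\Sigma(E),
\end{equation}
with strict inequality when $E>E_\infty$.

Under (G), observing $x_0$ is equivalent to observing $y_\gamma=\sqrt\gamma\,\sigma+\zeta$. Let $\mathsf H(\cdot\,|\,\cdot)$ denote conditional Shannon entropy under $\P_N$. Given $J$, the point $\sigma$ takes finitely many values. So the I-MMSE identity \cite{GSV}, applied conditionally on $J$, gives
\begin{equation}\label{eq:immse}
\int_{\bar\gamma}^\infty\mmse_N(\gamma)\,d\gamma=\frac2N\,\mathsf H(\sigma\,|\,J,y_{\bar\gamma}),\qquad\bar\gamma\ge0 .
\end{equation}

\begin{lem}\label{lem:area}
We have
\[
\lim_{N\to\infty}\int_0^\infty\mmse_N(\gamma)\,d\gamma=2\Sigma(E),\qquad
\lim_{\bar\gamma\to\infty}\limsup_{N\to\infty}\int_{\bar\gamma}^\infty\mmse_N(\gamma)\,d\gamma=0 .
\]
\end{lem}

\begin{proof}
The entropy $\mathsf H(\sigma\,|\,J)$ equals $\E[\#\CN\log\#\CN]/\E\#\CN$. Two applications of Jensen's inequality give
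\[
\log\E\#\CN\le\mathsf H(\sigma\,|\,J)\le\log\frac{\E(\#\CN)^2}{\E\#\CN}.
\]
Now $(\#\CN)^2\le\mathcal N_{-1}+2\#\CN$. By \eqref{eq:first} and Proposition \ref{prop:pairs}, both bounds are therefore $N\Sigma(E)+o(N)$. With \eqref{eq:immse}, this proves the first claim.

For the second, let $\mathcal E=\{|\zeta|^2\le2N\}$. This event is independent of $(\sigma,J)$, and its probability tends to one. On $\mathcal E$, the point $\sigma$ belongs to the list
\[
\{\sigma'\in\CN:\ |y_{\bar\gamma}-\sqrt{\bar\gamma}\,\sigma'|^2\le2N\},
\]
which is determined by $(J,y_{\bar\gamma})$. Any two points of this list have overlap greater than $\rho=1-5/\bar\gamma$. Let $n_\rho$ be the number of points of $\CN\setminus\{\sigma\}$ whose overlap with $\sigma$ exceeds $\rho$, so that $\E_Nn_\rho=\E\mathcal N_\rho/\E\#\CN$. Conditioning on the indicator of $\mathcal E$ and using Jensen's inequality,
\[
\mathsf H(\sigma\,|\,J,y_{\bar\gamma})\le\log2+\log\big(1+\E_Nn_\rho\big)+\P(\mathcal E^c)\,\mathsf H(\sigma\,|\,J).
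\]
By Proposition \ref{prop:pairs}, the right side is at most
\[
N\max\Big\{0,\ \Sigma(E)+\sup_{\rho<r<1}D_E(r)\Big\}+o(N).
\]
By \eqref{eq:D1}, this maximum tends to zero as $\bar\gamma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
(a) Use $\sqrt{Q_E(\gamma)}\,\hat\sigma$ as an estimator of $\sigma$, with $\hat\sigma$ the output of the algorithm in part (b) of Theorem \ref{thm:uncond}. This shows that
\[
\limsup_{N\to\infty}\mmse_N(\gamma)\le1-Q_E(\gamma)\qquad\text{for every }\gamma>0 .
\]
Since $\mmse_N\le1$, bounded convergence and the second claim of Lemma \ref{lem:area} imply that the positive part of $\mmse_N-(1-Q_E)$ tends to zero in $L^1(0,\infty)$. By the first claim, the limit in \eqref{eq:gap} thus equals
\[
\int_0^\infty(1-Q_E(\gamma))\,d\gamma-2\Sigma(E).
\]
For $u<1$ we have $Q_E(\gamma)\le u$ exactly when $\gamma\le\max_{[0,u]}\Gamma_E$. Fubini's theorem now gives \eqref{eq:gap}.

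If $E\le E_c$, then $\max_{[0,u]}\Gamma_E=\Gamma_E(u)$, and the right side of \eqref{eq:gap} vanishes by Lemma \ref{lem:Gamma}(c). If $E>E_c$, then $\Gamma_E$ is not monotone, so
\[
\int_0^1\max_{[0,u]}\Gamma_E\;du>\int_0^1\Gamma_E(u)\,du\ge2\Sigma(E).
\]
Finally, for $E\le E_c$ the non-constant rational function $\Gamma_E$ is strictly increasing on $[0,1]$, so $Q_E$ is continuous. Each $\mmse_N$ is non-increasing. Convergence in $L^1$ therefore implies convergence at every $\gamma>0$.

(b) The inequality \eqref{eq:D1} is strict at $E_0$. By continuity, there is $\rho<1$ such that
\[
\Sigma(E)+\sup_{\rho<r<1}D_E(r)<0
\]
for all $E$ close to $E_0$. For such $E$, Proposition \ref{prop:pairs} gives $\E_Nn_\rho\to0$.

It remains to exclude points $\sigma'\in\CN$ having overlap $r\le\rho$ with $\sigma$. Such a point is at least as close to $x_0$ as $\sigma$ only if
\[
\langle\zeta,\sigma'-\sigma\rangle\ge\sqrt\gamma\,N(1-r).
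\]
Since $|\sigma'-\sigma|^2=2N(1-r)$, this has probability at most $e^{-\gamma(1-\rho)N/4}$ given $(\sigma,J)$. As in the proof of Lemma \ref{lem:area}, $\E_N\#\CN\le e^{N\Sigma(E)+o(N)}$. A union bound concludes the proof whenever $\Sigma(E)<\gamma(1-\rho)/4$, which holds for $E$ close enough to $E_0$.
\end{proof}

\end{document}
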